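\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{thm}{section}

\begin{document}
\title{Time versus Failure Probability in Comparison-Based\\ Coarse Grained Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how reliable a fast comparison-based selection algorithm can be on a coarse
grained computer with $p$ processors and $n \ge p^2 \log p$ evenly distributed keys, when the
network is a linear array, a mesh of fixed dimension, a tree of bounded degree, or a butterfly.
The optimal time in which a randomized algorithm can find the median of every input with failure
probability at most $e^{-\lambda n/p} \le 1/3$ is
\[ \Theta\left(\frac{n}{p}\,\log\log\left(4+\min\{\lambda,p\}+\frac{\log p}{\log(2+1/\lambda)}\right)\right). \]
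Thus failure probability $\exp(-n/p^{1+\varepsilon})$ is attainable in $O(n/p)$ time for each fixed
$\varepsilon>0$, while failure probability $\exp(-n/p)$ costs a factor of $\Theta(\log\log\log p)$.
For independent uniformly distributed keys, the optimal time is
$\Theta(\frac{n}{p}\log\log(4+\min\{\lambda/\log p,\,p\}))$.
The upper bounds hold on every connected network.
\end{abstract}

\section{Introduction}
The Selection Problem asks for the $k^{th}$ smallest of $n$ keys. On a computer with $p$
processors, the best running time one can hope for is $\Theta(n/p)$.
Boxer~\cite{Boxer} studies the problem on coarse grained computers with arbitrary networks, charging
for the time that communication takes. He bounds the running time of the Saukas-Song
algorithm~\cite{SS99} by $O(\frac{n}{p}\log p)$, and proposes an algorithm with expected time
$\Theta(n/p)$ for uniformly distributed keys and $n \ge p^w$, $w>2$. The probability of a slow
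run is estimated there by Chebyshev's Inequality, which gives at best a negative power of $n$.

On many networks this probability cannot be made zero. Plaxton~\cite{Plaxton} showed that
deterministic comparison-based selection needs $\Omega(\frac{n}{p}\log\log p)$ time on trees, meshes,
butterflies and hypercubes, and this is attained when $n/p$ is large enough~\cite{PlaxtonThesis,RCY}.
That bound does not say how rare the slow runs can be. Work on sampling algorithms, both
sequential~\cite{FR,Kiwiel} and parallel~\cite{GS,HSM}, gives upper bounds in expectation or with
high probability. We know of no earlier work that determines the tradeoff between running time and
failure probability.

Here we find this tradeoff, up to a constant factor in the time, both for arbitrary keys
and for the uniformly distributed keys of~\cite{Boxer}. We assume $n \ge p^2 \log p$.
Our lower bounds concern comparison-based algorithms for the median, on a class of networks that
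includes linear arrays, meshes of fixed dimension, trees of bounded degree, and butterflies. Our
algorithms work for every rank and on every connected network. The table shows some values of the
optimal time divided by $n/p$, for fixed $0<\varepsilon<1$ and $p \to \infty$.
The full statement is Corollary~\ref{main}.

\begin{center}
\begin{tabular}{l|l|l}
Failure probability & Arbitrary keys & Uniform keys \\ \hline
$\exp(-n/p^{1+\varepsilon})$ & $\Theta(1)$ & $\Theta(1)$ \\
$\exp(-n/p)$ & $\Theta(\log\log\log p)$ & $\Theta(1)$ \\
$\exp(-(n/p)\log p)$ & $\Theta(\log\log\log p)$ & $\Theta(1)$ \\
$\exp(-(n/p)\log^2 p)$ & $\Theta(\log\log\log p)$ & $\Theta(\log\log\log p)$ \\
$\exp(-n/p^{1-\varepsilon})$ & $\Theta(\log\log p)$ & $\Theta(\log\log p)$
\end{tabular}
\end{center}

In the setting of~\cite{Boxer}, then, the probability of exceeding $O(n/p)$ time on these networks
can be lowered to $p^{-\Theta(n/p)}$ and no further. The last row shows that Plaxton's bound on these networks
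persists for randomized algorithms on random inputs, even if they may fail with probability
$\exp(-n/p^{1-\varepsilon})$.

We use several earlier ideas. The plan of confining the median to ever smaller, poorly connected sets of
processors is Plaxton's~\cite{Plaxton}, and treating a key as a gradually disclosed path in a binary
tree goes back to~\cite{BGLY}. Those arguments use adversaries. We use instead one fixed product
distribution, and estimate the probability that chance does the adversary's work. Moving the
median from $q$ processors to $q'$ processors has a cost, in the exponent of this probability,
proportional to $(q')^2/q$; this is the source of the third logarithm. Our algorithms combine the
Saukas-Song iteration, local preprocessing as in~\cite{PlaxtonThesis}, and the two-pivot
sampling of Floyd and Rivest~\cite{FR}.

\section{Preliminaries}
\subsection{Model of Computation}
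We use the coarse grained multicomputer $CGM(n,p)$ of~\cite{DFR96}, with communication timed
as in~\cite{Boxer}. The $p \ge 2$ processors are the vertices of a connected graph, and each starts with
$m=n/p$ keys. The keys are distinct real numbers. We write $\log$ for $\log_2$, and assume throughout that
\begin{equation}
\label{coarse}
m \ge p \log p.
\end{equation}
In particular, $p \le m$ and $n \le m^2$.

Computation is synchronous. In one step a processor may perform an operation on words of $O(\log n)$ bits,
draw a random word, send a key or a word to a neighbor, and make one comparison.
Algorithms are {\em comparison-based}: keys may be copied and moved, but a processor learns
about a key that it holds only by comparing it with another key that it holds, or with a real number of its choice.
Comparisons of the latter kind are used in~\cite{Boxer}. Our algorithms do not need them, and use $O(m)$
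memory per processor.

Our lower bounds allow more. Memory and all computation other than comparisons are free. All random choices
and all outcomes of comparisons become known to every processor at once. In each step a processor may
make one comparison and send one key along every incident edge.

\subsection{Terminology and notation}
The size of a set $X$ is written $\#X$. The {\em median} is the key of rank $\lceil n/2 \rceil$.
For $0 \le \delta \le 1/3$, define $\lambda \in (0,\infty]$ by $\delta = e^{-\lambda m}$. For a given network,
\begin{itemize}
\item $T(\delta)$ is the least $T$ such that some randomized algorithm, on every input, names the median
      within $T$ steps with probability at least $1-\delta$;
\item $T_U(\delta)$ is defined in the same way, except that the keys are independent and uniform on $[0,1]$, and
      the probability is taken over the keys as well.
\end{itemize}
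Clearly $T_U(\delta) \le T(\delta)$. With $1/\infty=0$, put
\[ \rho = \frac{\log p}{\log (2+1/\lambda)}, \]
\[ \Phi(p,\lambda) = \log\log\left(4+\min\{\lambda,p\}+\rho\right), \qquad
   \Psi(p,\lambda) = \log\log\left(4+\min\left\{\frac{\lambda}{\log p},\,p\right\}\right). \]

\subsection{Separable networks}
Let $a$ be a positive integer. We call a network {\em $a$-separable} if, for every $0<\eta \le 1/2$,
one can delete at most $\eta p$ edges so that each remaining component has at most $2^{\eta^{-a}}$ processors.
Each of the following families is $a$-separable for a constant $a$; in each case, take the integer $j$ to be of order $1/\eta$.
\begin{itemize}
\item Meshes of fixed dimension $d$, including linear arrays. Cutting after every $j^{th}$ position in each
      coordinate deletes at most $dp/j$ edges and leaves components of size at most $j^d$.
\item Trees of degree at most a fixed $d$. Root the tree, and repeatedly cut off a minimal subtree with at least $j$ vertices.
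      This deletes at most $p/j$ edges and leaves components of size at most $dj$.
\item Butterflies. Cutting after every $j^{th}$ level deletes at most $2p/j$ edges and leaves components of size at most $j2^j$.
\end{itemize}

\subsection{Data movement and the Saukas-Song iteration}
\begin{thm}
\label{movement}
{\rm \cite{BM04}}
In a $CGM(n,p)$, one item can be broadcast in $O(p)$ time, and $N=O(n/p)$ items can be
gathered to one processor in $O(N+p)$ time. $\Box$
\end{thm}

A selection algorithm maintains a set of {\em candidates}. These are keys of consecutive ranks, one of which is the
{\em target}; their number, and the rank of the target among them, are known to all processors.
To {\em split} at a key $x$, we broadcast $x$, have each processor divide its candidates into those below, equal to, and above $x$,
total the counts, and retain the part containing the target. A {\em Saukas-Song iteration} gathers the
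medians of the processors' candidates, finds their weighted median (the weights being the local numbers of candidates),
and splits at it.

\begin{thm}
\label{quarter}
{\rm \cite{SS99}}
A Saukas-Song iteration either finds the target or discards at least a quarter of the candidates. $\Box$
\end{thm}

If no processor has more than $m'$ candidates, then a split or an iteration takes $O(m'+p)$ time, by
Theorem~\ref{movement} and linear-time sequential selection~\cite{Blum}.

\subsection{Formulas from probability}
We use two standard tail bounds; see~\cite{Hoeffding}. If $Z$ is a sum of independent $0$--$1$ variables,
$E(Z) \le \nu$, and $0<\Delta \le \nu$, then
\begin{equation}
\label{chernoff}
Pr[\,|Z-E(Z)| \ge \Delta\,] \le 2e^{-\Delta^2/(3\nu)}.
\end{equation}
If $Z$ counts the successes in $r$ random draws from a population, with or without replacement, and $\Delta>0$, then
\begin{equation}
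\label{hoeffding}
Pr[Z \ge E(Z)+\Delta] \le e^{-2\Delta^2/r}, \qquad Pr[Z \le E(Z)-\Delta] \le e^{-2\Delta^2/r}.
\end{equation}

We also need a bound in the other direction. If $Z$ counts the zeros among $r$ fair bits, and
$j=r/2+d$ is an integer in $[0,r]$, then
\begin{equation}
\label{point}
Pr[Z=j] \ge \frac{e^{-4d^2/r}}{r+1}.
\end{equation}
To see this, let $x=j/r$. Since $j$ is a mode of the binomial distribution with parameters $r$ and $x$, we have
$\binom{r}{j}x^j(1-x)^{r-j} \ge 1/(r+1)$. Hence $Pr[Z=j] \ge e^{-rD}/(r+1)$, where, by $\ln y \le y-1$,
\[ D = x \ln (2x) + (1-x)\ln(2-2x) \le (2x-1)^2 = 4d^2/r^2. \]

\section{Lower bounds}
In this section the network is $a$-separable and $k=\lceil n/2 \rceil$.

The idea is as follows. We arrange blocks of processors in a tree, with smaller blocks at greater depths.
At any moment, one block holds many keys that have not been placed on either side of the keys of one of its children.
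That block needs some time to place them, and few of them can be sent elsewhere. Before it finishes,
we locate a part of the child's data that the child has not yet examined closely. A
fluctuation among the unplaced keys can move the median into exactly that part, and then the situation
repeats one level down.

\subsection{A hard distribution}
\label{hard}
Let $t$ be a positive integer; we will study algorithms that run for $tm$ steps. Put
\[ h=32t, \qquad K=2^h, \qquad L=64tK, \qquad s=2^{(2L)^a}, \qquad \tau=\left\lfloor \frac{m}{32K} \right\rfloor. \]
Suppose $q_0,\ldots,q_L$ are integers such that
\begin{equation}
\label{sizes}
q_L \ge s, \qquad q_i \ge 256Kq_{i+1} ~~(0 \le i<L), \qquad 8q_0 \le p.
\end{equation}
Then $m \ge p \ge s \ge 2^{128K}$, so $\tau \ge m/(64K)$ and
\begin{equation}
\label{length}
tm \le L\tau \le 2tm.
\end{equation}

{\em The tree.} Let $h_0=0$, and $h_i=h$ for $1 \le i \le L$. Form a rooted tree in which each node $v$ of depth $i \le L$
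has one child $v[u]$ for each string $u \in \{0,1\}^{h_i}$. Thus the root has one child, and the leaves have depth $L+1$.

{\em The blocks.} Apply separability with $\eta=1/(2L)$. Each component has at most $s$ processors. Call a component $C$
a {\em cell} if at most $2\,\#C/L$ edges of the network leave it. Each deleted edge leaves at most two components,
so the components that are not cells contain at most $p/2$ processors in all.

To each node $v$ of depth $i \le L$ assign a {\em block} $B_v$, by taking unused cells until they contain at least $q_i$ processors.
Then $q_i \le \#B_v \le 2q_i$. The cells suffice, because $\sum_i 2q_iK^i \le 4q_0 \le p/2$. Leaves have no blocks.
The {\em keys of $v$} are the $N_v=m\,\#B_v$ keys that start in $B_v$. By~(\ref{sizes}), the subtree of a node of depth $i \le L$,
including that node, has at most
\[ M_i = 4q_im \]
keys. A key of $v$ is {\em exported} once a copy of it has left $B_v$. At most $2\,\#B_v/L$ edges leave $B_v$, so in $L\tau$ steps
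\begin{equation}
\label{export}
\mbox{at most } 2\tau\,\#B_v \le \frac{N_v}{16K} \mbox{ keys of $v$ are exported.}
\end{equation}

{\em The keys.} We give each node $v$ an interval $I_v$. The interval of the root $v_0$ has center $1/2$ and length $1/p$.
If $v$ has depth $i \le L$, cut $I_v$ into $3 \cdot 2^{h_i}$ equal intervals. From left to right, name them
\[ J_{v,u0},~ I_{v[u]},~ J_{v,u1}, \]
as $u$ runs through $\{0,1\}^{h_i}$ in lexicographic order. Let $J_v$ be the union of the intervals $J_{v,u0}$ and $J_{v,u1}$.
Each key of $v$ is uniform on $J_v$, independently of all other keys.

Keys that start outside the blocks are {\em idle}; there are at least $n/2$ of them. Fix them at any distinct values outside $I_{v_0}$,
with exactly $k-\lfloor N_{v_0}/2 \rfloor$ of them to the left of $I_{v_0}$.

\subsection{The probability of failure}
\begin{thm}
\label{core}
Assume the network is $a$-separable and~(\ref{sizes}) holds. On the distribution of Section~\ref{hard}, every comparison-based
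algorithm fails to name the median within $tm$ steps with probability at least
\[ n^{-2L}\exp\left(-1024Km\sum_{i=0}^{L-1}\frac{q_{i+1}^2}{q_i}\right). \]
\end{thm}

\begin{proof}
It suffices to prove the bound for each fixed outcome of the algorithm's random choices, so assume the algorithm is deterministic.
By~(\ref{length}), we may assume it runs for exactly $L\tau$ steps and then names a key. Divide the steps into {\em phases}
$1,\ldots,L$, each of $\tau$ steps. We ignore ties involving a random key, since they have probability $0$.

\medskip
{\em Exposing bits.}
Generate each key of a node $v$ of depth $i$ from an infinite string of fair bits. The first $h_i+1$ bits name one of the
intervals that make up $J_v$, and the rest give, in binary, a position in that interval. The value increases with the
lexicographic order of the string.

We follow the computation while exposing a finite prefix of each string. The record of what has been exposed is the {\em history}.
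The choice of the next bit to expose will depend only on the history. Therefore, given the history, the unexposed bits are
independent and fair.

Take the comparisons one at a time, in a fixed order within each step. A comparison is {\em settled} if the history determines its outcome.
As long as the current comparison, of $x$ with $y$, is unsettled, we perform a {\em trial}. Up to exchanging $x$ and $y$, there are three cases.
\begin{itemize}
\item $x$ and $y$ are different keys of one node and have the same exposed prefix. Expose one more bit of each. With probability $1/2$ these bits differ.
\item $x$ and $y$ are keys of one node, and the prefix of $x$ is a proper prefix of that of $y$. Expose one more bit of $x$. With probability
      $1/2$ it differs from the corresponding bit of $y$.
\item $x$ is a key of $v$, and $y$ is a known number (such as an idle key) or a key of a proper descendant of $v$. In the latter case $y$ lies in
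      a known interval $I_{v[u]}$, which $x$ avoids, so we may replace $y$ by the midpoint of that interval. Expose one more bit of $x$.
      The values of $x$ consistent with a $0$ lie to the left of those consistent with a $1$, so at least one of the two outcomes settles the comparison.
\end{itemize}
All other comparisons are already settled. Thus a trial exposes at most two bits, belonging to the keys being compared,
and it settles the comparison with conditional probability at least $1/2$. The history determines everything the algorithm has done so far.

Call a phase {\em calm} if, for every block $B_v$, the comparisons made in $B_v$ during the phase use at most $4\tau\,\#B_v$ trials.
The block makes at most $c=\tau\,\#B_v$ comparisons in the phase. If it uses more than $4c$ trials, then fewer than $c$ of the first $4c$ trials
succeed. By comparison with $4c$ fair coins and~(\ref{hoeffding}), this has probability at most $e^{-c/2}$. Since
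$c \ge sm/(64K) \ge 2p$, we have, given any history at the start of a phase,
\begin{equation}
\label{calm}
Pr[\mbox{the phase is not calm}] \le pe^{-p} \le 1/4.
\end{equation}

\medskip
{\em The invariant.}
After each phase we will expose some additional bits. We say that the history is {\em good at stage $i$} if phases $1,\ldots,i$ were calm
and, after these additional exposures, we have chosen a path $v_0,\ldots,v_{i+1}$ from the root and a set $Q_i$ of keys of $v_i$ with the following properties.
\begin{enumerate}
\item[(a)] $\#Q_i \ge N_{v_i}/(4K)$, and the exposed prefix of every key in $Q_i$ is exactly the string $u$ for which $v_{i+1}=v_i[u]$.
\item[(b)] Every key that is neither in $Q_i$ nor in the subtree of $v_{i+1}$ lies on a known side of $I_{v_{i+1}}$. Exactly
           $k-\lfloor \#Q_i/2 \rfloor$ of these keys lie on the left.
\item[(c)] Bits of keys of nodes of depth greater than $i$ have been exposed only by trials.
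\end{enumerate}
By~(a), the next bit of a key in $Q_i$ is $0$ if the key is to the left of $I_{v_{i+1}}$, and $1$ if it is to the right. We call it the {\em side bit} of the key.
The empty history is good at stage $0$, with $Q_0$ consisting of all keys of the root.

\medskip
{\em From one stage to the next.}
Fix a history that is good at stage $i<L$. Write $Q=Q_i$ and $v=v_{i+1}$. We proceed in three parts.
\begin{enumerate}
\item Run phase $i+1$. The side bit of a key in $Q$ is exposed only if that key has been exported or is compared in $B_{v_i}$ during the phase.
      By~(\ref{export}) and~(a), the number of side bits exposed is at most
      \[ \frac{N_{v_i}}{16K}+2\tau\,\#B_{v_i} \le \frac{N_{v_i}}{8K} \le \frac{\#Q}{2}. \]
      Let $Y$ be the number of zeros among these bits minus half the number of these bits. It is the final value of a martingale that starts at $0$ and
      makes at most $\#Q$ moves of $\pm 1/2$. Hence $E(Y^2) \le \#Q/4$, and $Pr[\,|Y|>\sqrt{\#Q}\,] \le 1/4$.
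      By~(\ref{calm}), with probability at least $1/2$ the phase is calm and $|Y| \le \sqrt{\#Q}$. Suppose this occurs.

\item Choose $v_{i+2}$ and $Q_{i+1}$. All phases so far were calm, so by~(\ref{length}) the comparisons made in $B_v$ have exposed at most
      \[ 8L\tau\,\#B_v \le 16tN_v = hN_v/2 \]
      bits. By~(c), these include all exposed bits of the unexported keys of $v$. So at most $N_v/2$ unexported keys of $v$ have more than $h$ exposed bits.
      By~(\ref{export}), at least $N_v/4$ keys of $v$ have at most $h$ exposed bits.

      Extend the prefixes of these keys to exactly $h$ bits. Let $u$ be the first most frequent string among the resulting prefixes, let $Q_{i+1}$ consist of
      those of these keys that have prefix $u$, and let $v_{i+2}=v[u]$. Extend the prefix of every other key of $v$ to at least $h+1$ bits.
      Whatever bits appear, (a) and~(c) hold for stage $i+1$.

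      Now each key in the subtree of $v$ that is neither in $Q_{i+1}$ nor in the subtree of $v_{i+2}$ lies on a known side of $I_{v_{i+2}}$.
      Let $\ell$ be the number of them on the left. Note that $\ell+\#Q_{i+1} \le M_{i+1}$.

\item Expose the remaining $r \ge \#Q/2$ side bits of $Q$, and let $Z$ be the number of zeros among them. The number of keys of $Q$ to the left of $I_v$ is
      \[ X=\#Q/2+Y+(Z-r/2). \]
      Since $I_{v_{i+2}} \subset I_v$, property~(b) holds for stage $i+1$ exactly when
      \[ X=\lfloor \#Q/2 \rfloor-\ell-\lfloor \#Q_{i+1}/2 \rfloor. \]
      The right side is within $M_{i+1}$ of $\#Q/2$. So we need $Z$ to equal an integer $r/2+d$, which is determined before these $r$ bits are exposed,
      and which satisfies $|d| \le M_{i+1}+\sqrt{\#Q}$. By~(a) and~(\ref{sizes}),
      \[ \#Q \ge \frac{q_im}{4K} \ge 16M_{i+1} \ge 64. \]
      Hence $|d| \le \#Q/4 \le r/2$, and
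      \[ \frac{4d^2}{r} \le \frac{16M_{i+1}^2}{\#Q}+16 \le 1024Km\,\frac{q_{i+1}^2}{q_i}+16. \]
\end{enumerate}
By~(\ref{point}), given any history that is good at stage $i$, we reach a history that is good at stage $i+1$ with probability at least
\begin{equation}
\label{stage}
\frac{1}{2e^{16}(n+1)}\exp\left(-1024Km\,\frac{q_{i+1}^2}{q_i}\right).
\end{equation}

\medskip
{\em The last stage.}
Fix a history that is good at stage $L$. It determines which key $y$ the algorithm names. If $y \in Q_L$, then $y$ is the median with probability
at most $1/\#Q_L$, because the keys of $Q_L$ are conditionally independent and identically distributed.

Suppose $y \notin Q_L$. The leaf $v_{L+1}$ has no keys, so by~(b) the side of $I_{v_{L+1}}$ on which $y$ lies is known. Also by~(b), the median is on the left
exactly when at least $\lfloor \#Q_L/2 \rfloor$ of the side bits of $Q_L$ are $0$. Since $\#Q_L \ge 16$, this event and its complement each have
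probability at least $1/2-1/\sqrt{\#Q_L} \ge 1/4$.

In both cases the algorithm is wrong with conditional probability at least $1/4$. We multiply this by the bounds~(\ref{stage}) for $0 \le i<L$.
Since $8e^{16}(n+1) \le n^2$, the theorem follows.
\end{proof}

\subsection{Choosing the block sizes}
\begin{thm}
\label{lower}
On an $a$-separable $CGM(n,p)$ with $n \ge p^2\log p$, and for $\delta=e^{-\lambda n/p} \le 1/3$, comparison-based algorithms satisfy
\[ T(\delta)=\Omega\left(\frac{n}{p}\,\Phi(p,\lambda)\right), \qquad T_U(\delta)=\Omega\left(\frac{n}{p}\,\Psi(p,\lambda)\right). \]
The implied constants depend only on $a$.
\end{thm}

\begin{proof}
We establish four bounds. In the last three, $t$ is any positive integer and $K,L,s$ are as in Section~\ref{hard}.

\begin{itemize}
\item {\em A linear bound.} Suppose an algorithm runs for at most $m/16$ steps on uniform keys. It compares at most $n/8$ keys.
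      Condition on its random choices, on the values of the keys it compares, and on the value $y$ of the key it names. The other $r$ keys remain
      independent and uniform. The answer is correct only if the number of them below $y$ equals a certain integer $j$, and $0<j<r$ because $k-1$ and $n-k$ both exceed $n/8$.
      The binomial probabilities $f(\cdot)$ of this count satisfy
      \[ \frac{f(j-1)f(j+1)}{f(j)^2}=\frac{j(r-j)}{(j+1)(r-j+1)} \ge \frac14. \]
      So $f(j-1)+f(j+1) \ge f(j)$, and $f(j) \le 1/2$. Therefore,
      \begin{equation}
      \label{linear}
      T(\delta) \ge T_U(\delta) > m/16.
      \end{equation}

\item {\em Sizes obtained by repeated squaring.} Suppose
      \begin{equation}
      \label{rhoLarge}
      \rho \ge 2^L\log(2^{14}KLs).
      \end{equation}
      Put $\lambda'=\min\{\lambda,1\}$ and $A=\lceil 4096KL/\lambda' \rceil$. Let $q_L=s$ and $q_i=Aq_{i+1}^2$. Then $Aq_0=(As)^{2^L}$, so
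      \[ \log(8q_0) \le 2^L\log(As) \le 2^L\log(2^{14}KLs)\log(2+1/\lambda) \le \log p, \]
      and~(\ref{sizes}) holds. We have
      \[ 1024Km\sum_{i<L} q_{i+1}^2/q_i = 1024KmL/A \le \lambda' m/4. \]
      From~(\ref{rhoLarge}) we also get $L \le \log p$ and $1/\lambda' \le p^{1/4}$. Since $m \ge p \ge 2^{128K}$,
      \[ 2L\ln n \le 4\log^2 m \le m^{3/4}/4 \le \lambda' m/4. \]
      By Theorem~\ref{core}, an algorithm limited to $tm$ steps fails on some input with probability at least $e^{-\lambda' m/2}>\delta$.
      Thus~(\ref{rhoLarge}) implies $T(\delta)>tm$.

\item {\em Geometric sizes.} Let $q_i=s(256K)^{L-i}$, and write $q$ for this value of $q_0$. If $8q \le p$, then~(\ref{sizes}) holds. Moreover,
      \[ 1024K\sum_{i<L} q_{i+1}^2/q_i = 4\sum_{i<L}q_{i+1} \le q/2, \qquad 2L\ln n \le 2Lm \le qm/2. \]
      So the failure probability in Theorem~\ref{core} is at least $e^{-qm}$. Thus $\min\{\lambda,p\} \ge 8q$ implies $T(\delta)>tm$.

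\item {\em Uniform keys.} Keep the geometric sizes, with $8q \le p$, but let all keys be independent and uniform on $[0,1]$.
      Let $n' \le 4qm \le n/2$ be the number of keys that start in blocks. Consider the following three events.
      \begin{enumerate}
      \item For every $v$, each key of $v$ lies in $J_v$. Each $J_v$ has measure at least $p^{-1}(3K)^{-L} \ge p^{-2}$, so this has probability at least $p^{-8qm}$.
      \item All idle keys avoid $I_{v_0}$. This is independent of the first event, and has probability at least $(1-1/p)^n \ge e^{-2m}$.
      \item Exactly $k-\lfloor N_{v_0}/2 \rfloor$ idle keys lie to the left of $I_{v_0}$. Given the first two events, the sides of the $n-n' \ge n'$ idle keys are independent and fair.
            The required number is within $n'/2$ of $(n-n')/2$. By~(\ref{point}), the conditional probability is at least $e^{-n'}/(n+1)$.
      \end{enumerate}
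      Given these events and the values of the idle keys, the input has the distribution of Section~\ref{hard}. So an algorithm limited to $tm$ steps fails
      with probability at least
      \[ p^{-8qm}\cdot e^{-2m}\cdot \frac{e^{-4qm}}{n+1}\cdot e^{-qm} \ge e^{-9qm\log p}. \]
      Thus $\min\{\lambda/\log p,\,p\} \ge 10q$ implies $T_U(\delta)>tm$.
\end{itemize}

Since $K$, $L$ and $\log s$ are $2^{O(t)}$, there is a constant $c$, depending only on $a$, such that both $10q$ and the right side of~(\ref{rhoLarge}) are
at most $2^{2^{ct}}$. Hence $T(\delta)>tm$ whenever $\rho$ or $\min\{\lambda,p\}$ is at least $2^{2^{ct}}$, and $T_U(\delta)>tm$ whenever
$\min\{\lambda/\log p,\,p\} \ge 2^{2^{ct}}$. In each case, take the largest such $t$, or use~(\ref{linear}) if there is none.
\end{proof}

\section{Matching selection algorithms}
In this section the network is any connected graph and the target has any rank. We write $N$ for the current number of candidates and $k$ for the
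current rank of the target among them. Candidates are discarded only by splits, so the answer is always correct; chance affects only the running time.

\subsection{Deterministic tools}
The preprocessing in the next theorem follows~\cite{PlaxtonThesis}.

\begin{thm}
\label{buckets}
Let $b=O(\log p)$ be a power of $2$. Any sequence of $O(b)$ splits and Saukas-Song iterations can be performed in $O(m\log(2b))$ total time,
with each processor keeping its candidates in one segment of an array. The sequence need not be known in advance.
\end{thm}

\begin{proof}
By $\log b$ levels of median finding, each processor arranges its candidates in $b$ consecutive buckets of size at most $\lceil m/b \rceil$, so that the keys of each bucket
are less than those of later buckets. It records the largest key of each bucket. This takes $O(m\log(2b))$ time.

For a split, a binary search among the recorded keys finds the only bucket that can straddle the pivot, and the processor partitions the part of that bucket lying in its current segment.
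The local median lies in the bucket containing the middle position of the segment, and is found by selection in the part of that bucket lying in the segment.
So each operation takes $O(m/b+p)$ time, including communication. By~(\ref{coarse}), $O(b)$ operations take $O(m)$ time.
\end{proof}

\begin{cor}
\label{finish}
When $N$ candidates remain, the target can be found deterministically in $O(m\log\log(4+N/m))$ time.
\end{cor}

\begin{proof}
By Theorem~\ref{quarter}, $O(\log(2+N/m))$ iterations leave at most $m$ candidates. Since $N/m \le p$, we can perform them by Theorem~\ref{buckets}.
We then gather the remaining candidates, select sequentially, and broadcast the answer, in $O(m)$ time.
\end{proof}

For $N=n$ this is the known deterministic bound. It gives $O(m)$ time for bounded $p$, so in the proofs below we may assume that $p$ exceeds a suitable absolute constant.

Let $g \ge 2$ be a power of $2$ with $\Delta=N/g^2 \ge 1$. A {\em $g$-sample} is a set $S$ of candidates with at most $\lceil m/g \rceil$ members in each processor.
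It is {\em accurate} if, for every $j \le N$, the number of its members among the $j$ smallest candidates differs from $j/g$ by less than $\Delta$.

\begin{thm}
\label{pivots}
From a $g$-sample $S$, one can compute at most two pivots in $O((m/g+p)\log g)$ time with the following property. If $S$ is accurate, then splitting at the pivots leaves only candidates
whose ranks are within $5N/g$ of that of the target. In particular, at most $11N/g$ candidates remain.
\end{thm}

\begin{proof}
If $\#S>2N/g$, then $S$ is not accurate and we return no pivots. Otherwise, let
\[ \ell^-=\lfloor k/g-2\Delta \rfloor, \qquad \ell^+=\lceil k/g+2\Delta \rceil. \]
For each $\ell \in \{\ell^-,\ell^+\}$ that lies in $[1,\#S]$, apply Saukas-Song iterations to a copy of $S$, with target rank $\ell$, until at most $\Delta$ keys remain.
Take one of them as a pivot; its rank in $S$ is within $\Delta$ of $\ell$. This needs $O(\log g)$ iterations, each of $O(m/g+p)$ time.

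Suppose $S$ is accurate. A key of rank $\sigma$ in $S$ then has a rank among the candidates that differs from $g\sigma$ by less than $g\Delta$.
So the pivot for $\ell^-$ has rank in $(k-5g\Delta,\,k)$, and the pivot for $\ell^+$ has rank in $(k,\,k+5g\Delta)$.

Also, $\#S>N/g-\Delta$. Hence the lower pivot is missing only if $\ell^-<1$, and then $k<3g\Delta$. The upper pivot is missing only if $\ell^+>\#S$, and then $N-k<4g\Delta$.
Since $g\Delta=N/g$, the claim holds in all cases.
\end{proof}

\subsection{Algorithm for arbitrary keys}
\begin{thm}
\label{upperAny}
Let $n \ge p^2\log p$ and $0<\lambda \le \infty$. On every connected $CGM(n,p)$ there is a randomized comparison-based selection algorithm that is always correct and that, on every input,
finishes in $O(\frac{n}{p}\Phi(p,\lambda))$ time with probability at least $1-e^{-\lambda n/p}$.
\end{thm}

\begin{proof}
If $\lambda \ge p$, use Corollary~\ref{finish}. Since $\Phi(p,p^{-1/2})=O(1)$, the case $\lambda<p^{-1/2}$ follows from the case $\lambda=p^{-1/2}$.
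So assume $p^{-1/2} \le \lambda<p$.

Write $R=N/(\lambda m)$. While $N>m$ and $R>2^{72}$, do the following.
\begin{enumerate}
\item Let $g$ be the largest power of $2$ with $6g^3 \le R$. Then $g>R^{1/3}/4$ and $N/g^2 \ge \lambda m \ge 1$.
\item Each processor cuts its segment of candidates into groups of $g$ positions, padding the last group with blanks, and picks one position uniformly from each group.
      The keys picked form a $g$-sample $S$. This takes $O(m/g+1)$ time.
\item Compute the pivots of Theorem~\ref{pivots}, and split at them. If more than $11N/g$ candidates remain, leave the loop.
\end{enumerate}
After the loop, apply Corollary~\ref{finish}.

\begin{itemize}
\item {\em Number of passes.} A pass that does not leave the loop in step~3 replaces $R$ by at most $44R^{2/3} \le R^{3/4}$. Initially, $\log R \le \frac32\log p$.
      Each pass begins with $R>\max\{2,1/\lambda\}$, and hence with $\log R \ge \frac12\log(2+1/\lambda)$. So the number of passes is at most some
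      $b=O(\log(2+\rho))$, which we take to be a power of $2$.

\item {\em Time for the loop.} By Theorem~\ref{buckets}, the splits take $O(m\log\log(4+\rho))$ time in all. The values of $g$ in different passes are distinct powers of $2$,
      since $R$ falls by a factor of at least $2^{18}$ between passes. So $\sum (\log g)/g=O(1)$. Since $\log R$ falls geometrically, $\sum\log g=O(\log p)$.
      By Theorem~\ref{pivots} and~(\ref{coarse}), all samples and pivots are found in $O(m+p\log p)=O(m)$ time.

\item {\em Accuracy.} Condition on the state at the start of a pass. The number of members of $S$ among the $j$ smallest candidates is a sum of independent $0$--$1$ variables,
      one for each group, with mean $j/g \le N/g$. By~(\ref{chernoff}), $S$ is inaccurate with probability at most
      \[ 2Ne^{-N/(3g^3)} \le 2ne^{-2\lambda m}. \]
      Since $\lambda m \ge \sqrt{m}$ and $p$ is large, the probability that some sample is inaccurate is at most $2nb\,e^{-2\lambda m} \le e^{-\lambda m}$.
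\end{itemize}
If all samples are accurate, the loop ends with $N \le \max\{1,2^{72}\lambda\}\,m$, and Corollary~\ref{finish} takes $O(m\log\log(4+\lambda))$ time.
The total is then $O(m\,\Phi(p,\lambda))$.
\end{proof}

\subsection{Algorithm for uniformly distributed keys}
The next algorithm needs only that all orderings of the keys be equally likely. It therefore applies to independent keys from any one continuous distribution, which need not be known.
A single algorithm serves for all values of $\lambda$.

\begin{thm}
\label{upperUniform}
Let $n \ge p^2\log p$. On every connected $CGM(n,p)$ there is a deterministic comparison-based selection algorithm with worst case time $O(\frac{n}{p}\log\log(4+p))$
and with the following property. If the keys are in uniformly random order, then for every $0<\lambda \le \infty$ it finishes in $O(\frac{n}{p}\Psi(p,\lambda))$ time
with probability at least $1-e^{-\lambda n/p}$.
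\end{thm}

\begin{proof}
Let $g$ be the power of $2$ with $p^{1/4}/2<g \le p^{1/4}$. The algorithm is as follows.
\begin{enumerate}
\item Number the input positions processor by processor, and let $S$ consist of the keys in every $g^{th}$ position. Compute the pivots of Theorem~\ref{pivots} and split at them.
      By~(\ref{coarse}), this takes $O(m)$ time.
\item Call a processor {\em heavy} if it now has more than $mp^{-1/8}$ candidates, and {\em light} otherwise. In $O(p)$ time, compute the total number $H$ of candidates in heavy processors.
\item Among the candidates in light processors, find those of ranks $k-H$ and $k$, omitting a rank that is out of range. Each is found, on a copy of these candidates, by $O(\log p)$
      Saukas-Song iterations followed by a gather of at most $m$ keys. The time is $O((mp^{-1/8}+p)\log p+m)=O(m)$.
\item Split all candidates at the keys just found, in $O(m)$ time. A key of rank $j$ among the light candidates has rank in $[j,j+H]$ among all candidates. So the two pivots have ranks in
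      $[k-H,k]$ and $[k,k+H]$. The first is omitted only if $k \le H$, and the second only if $N-k<H$. Hence at most $2H+1$ candidates remain.
\item Apply Corollary~\ref{finish}.
\end{enumerate}
On every input the time is $O(m\log\log(4+H/m))$. Since $H \le n$, this gives the worst case bound.

Let $\mu=\max\{1,\lambda/\log p\}$. If $\mu \ge p^{1/8}$, the worst case bound is already $O(m\,\Psi(p,\lambda))$. Otherwise, let $H_0=\lceil 20\mu m \rceil$.
It suffices to show that $Pr[H \ge H_0] \le e^{-\mu m\log p}$.

The ranks of the members of $S$ form a uniformly random set of size $\lfloor n/g \rfloor$. The expected number of them that are at most $j$ is within $1$ of $j/g$.
By~(\ref{hoeffding}), with deviation $n/(2g^2)$, the sample is inaccurate with probability at most
\[ 2ne^{-n/(2g^3)} \le 2ne^{-mp^{1/4}/2} \le \tfrac12e^{-\mu m\log p}. \]

Let $W$ be the set of keys whose ranks are within $5n/g$ of that of the target. Then $\#W \le 22np^{-1/4}$, and $W$ occupies a uniformly random set of positions.
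Suppose $S$ is accurate and $H \ge H_0$. All candidates in step~2 then belong to $W$. Let $j=\lceil H_0p^{1/8}/m \rceil$, which is at most $p$ for large $p$.
Some set of $j$ processors holds at least $H_0$ members of $W$: take $j$ heavy processors if there are that many, and otherwise any set containing all the heavy ones.

There are at most $2^p \le 2^{H_0}$ sets of processors, and $jm/H_0 \le 2p^{1/8}$. So the probability that some $j$ processors hold at least $H_0$ members of $W$ is at most
\[ 2^{H_0}\binom{jm}{H_0}\left(\frac{\#W}{n}\right)^{H_0} \le \left(88e\,p^{-1/8}\right)^{H_0} \le p^{-H_0/9} \le \tfrac12e^{-\mu m\log p}, \]
for large $p$. Adding the two probabilities completes the proof.
\end{proof}

Theorems~\ref{lower}, \ref{upperAny} and~\ref{upperUniform} together give the following.

\begin{cor}
\label{main}
On an $a$-separable $CGM(n,p)$ with $n \ge p^2\log p$, the optimal times for comparison-based median finding with failure probability
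$\delta=e^{-\lambda n/p} \le 1/3$ are
\[ T(\delta)=\Theta\left(\frac{n}{p}\,\Phi(p,\lambda)\right), \qquad T_U(\delta)=\Theta\left(\frac{n}{p}\,\Psi(p,\lambda)\right), \]
with constants depending only on $a$. In particular, for fixed $a$ and $p \to \infty$, we have $T(\delta)=O(n/p)$ if and only if $\lambda \le p^{-\Omega(1)}$,
and $T_U(\delta)=O(n/p)$ if and only if $\lambda=O(\log p)$. $\Box$
\end{cor}

\section{Further remarks}
For comparison-based median finding on separable networks with $n \ge p^2\log p$, we have determined the optimal running time at every failure probability from $1/3$ down to $0$.
The expected time sought in~\cite{Boxer} and the deterministic bound of~\cite{Plaxton} correspond to the two ends of this range. Between them, a random input can be worth more than
any amount of randomness in the algorithm: at failure probability $e^{-n/p}$, the former permits $O(n/p)$ time and the latter does not.

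Some restriction on the network is needed for the lower bounds. When candidates can be redistributed freely, as in the BSP and congested clique models, deterministic selection
with $O(n/p)$ local time is possible~\cite{Tiskin,Nowicki}. The restriction to comparisons also matters. Integer keys of $O(\log n)$ bits have $O(1)$ digits in base $m$, and on a linear array
each digit of the target can be found in $O(m)$ time by a pipelined sum of histograms.

Our lower bounds do not cover the hypercube, although Plaxton's deterministic bound does. We leave open the tradeoff for that network, and for the range $p^2 \le n<p^2\log p$.

\end{document}
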